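# A Short Convergence Proof for a Sparse Regularization Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of Moudafi's convergence theorem for a feasibility model regularized by the Moreau envelope of the $l_0$-norm. A single inequality shows that the iterates converge to a local minimizer unless their norms tend to infinity. No restriction on the matrix or on the two positive parameters is needed. Escape to infinity cannot occur when the associated convex problems are solvable, in particular when the target set is bounded or polyhedral. An example shows that it can occur otherwise, so the published statement needs this correction.

**Keywords:** $l_0$-norm; Moreau envelope; feasibility; alternating minimization; Fejér monotonicity

**MSC:** 49J53; 65K10; 90C26

## 1. Introduction

Sparse signals are commonly recovered from incomplete measurements by $l_1$ regularization [1,2]. For incomplete Fourier data, Wu and Xu [3] used the Moreau envelope of the $l_0$-norm instead. Moudafi [4] extended their model from an equation $Ky=r$ to an inclusion $Ky\in Q$, with $Q$ closed and convex. His main result ([4], Theorem 6) states that an explicit–implicit algorithm converges to a local minimizer when its parameters satisfy $0<\lambda/\gamma<(1+\sqrt5)/2$.

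The proof in [4] first obtains a descent estimate through a long computation that uses $KK^*=I$ and a bound on $\lambda/\gamma$. It then appeals to lemmas of [3] to see that the support of the iterates becomes constant, and ends with averaged operators and the Krasnoselskii–Mann theorem. Fixing the support and then applying a convergence theorem for a convex method is the usual route for such algorithms [3,5–8]. The shortest version we know is that of Lu ([6], Theorems 2.2 and 3.3), for iterative hard thresholding.

We show directly that, near a cluster point, no step can move away from that point. This needs no descent lemma, no stabilization of the support and no convergence theorem for another method. It works for every $K$ and all $\lambda,\gamma>0$.

The existence of a cluster point is obviously necessary for convergence, and it is not automatic: Theorem 6 of [4] is false as printed for some sets $Q$ (Example 1). Its proof needs certain convex problems to be solvable, which ([4], Proposition 2) deduces by treating a linear subspace as compact. Our Theorem 1 gives all the conclusions of that theorem for every sequence for which they hold. Proposition 4 checks that this covers every case in which those convex problems are solvable. That check is the only place where we use the classical support argument.

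Our ingredients have precedents. Inequality (5) below is a form of the three-point inequality for proximal steps; see [9] and the proof of ([6], Theorem 2.2). Testing such an inequality at a point whose value lies below those of all the iterates is familiar in convex optimization [10]. Trapping the iterates in a ball where no new convex piece becomes active is an idea of Bauschke and Noll [11], Tam [12], and Dao and Tam [13], who work near a strong fixed point. The closest result is that of Alcantara and Lee ([14], Theorem 4.4), who pass from a cluster point to convergence when the iteration map is single-valued there. Hard thresholding is not single-valued at the threshold. Here a comparison of objective values removes the need for any hypothesis at the cluster point.

## 2. The Sparse Regularization Model

Let $Q\subset\mathbb R^d$ be nonempty, closed and convex, with projection $P_Q$. Let $K$ be any real $d\times N$ matrix and let $\lambda,\gamma>0$. Put
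$$
\mu=\frac{\gamma}{2\lambda},\qquad \theta=\sqrt{2\lambda},\qquad \phi(y)=\frac12\|(I-P_Q)Ky\|^2 .
$$
We use the standard fact that $\phi$ is convex and differentiable, with Lipschitz gradient $\nabla\phi=K^*(I-P_Q)K$; see [15].

Write $N(x)=\{i:x_i\ne0\}$ and $\|x\|_0=|N(x)|$. The two objective functions of [4] are
$$
F(x,y)=G(x,y)+\gamma\|x\|_0,\qquad\text{where }\ G(x,y)=\phi(y)+\mu\|x-y\|^2, \tag{1}
$$
and
$$
H(y)=\phi(y)+\gamma\,\mathrm{env}_{\lambda\|\cdot\|_0}(y)=\min_x F(x,y)=\phi(y)+\sum_{i=1}^N\min\{\mu y_i^2,\gamma\}. \tag{2}
$$
The set of minimizers of $x\mapsto\mu\|x-y\|^2+\gamma\|x\|_0$ is denoted by $\mathrm{prox}_{\lambda\|\cdot\|_0}(y)$.

For $S\subset\{1,\dots,N\}$, let $P_S$ set the coordinates outside $S$ to zero, and define the convex function
$$
H_S(y)=\phi(y)+\mu\|y-P_Sy\|^2+\gamma|S|. \tag{3}
$$
We call $S$ *active at* $y$ if $\{i:|y_i|>\theta\}\subset S\subset\{i:|y_i|\ge\theta\}$.

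**Proposition 1.**

(a) *If $N(x)=S$, then $F(x,y)=H_S(y)+\mu\|x-P_Sy\|^2$ for all $y$.*

(b) *The elements of $\mathrm{prox}_{\lambda\|\cdot\|_0}(y)$ are the vectors $P_Sy$ with $S$ active at $y$. For such $S$, we have $N(P_Sy)=S$ and $H_S(y)=F(P_Sy,y)=H(y)$.*

(c) *Every $\bar y$ is the center of an open ball $U$ such that any set active at a point of $U$ is active at $\bar y$.*

**Proof.** Part (a) is Pythagoras' theorem. For (b), the choice $x_i=0$ costs $\mu y_i^2$, while a nonzero $x_i$ costs at least $\gamma=\mu\theta^2$, with equality exactly when $x_i=y_i$. For (c), take $U$ so small that each strict inequality $|\bar y_i|>\theta$ or $|\bar y_i|<\theta$ persists on $U$. □

The following criterion for local minimality is essentially known [3,16]. We include its proof.

**Proposition 2.** *Suppose that $S$ is active at $\bar y$ and that $\bar y$ minimizes $H_S$. Then $(P_S\bar y,\bar y)$ is a local minimizer of $F$. If also $|\bar y_j|\ne\theta$ for all $j\in N(\bar y)$, then $\bar y$ is a local minimizer of $H$.*

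**Proof.** Put $\bar x=P_S\bar y$. For $(x,y)$ near $(\bar x,\bar y)$, we have $N(x)\supset S$ and $G(x,y)>G(\bar x,\bar y)-\gamma$. If $N(x)\ne S$, an additional nonzero coordinate costs $\gamma$, so $F(x,y)>F(\bar x,\bar y)$. If $N(x)=S$, then $F(x,y)\ge H_S(y)\ge H_S(\bar y)=F(\bar x,\bar y)$.

Under the additional hypothesis, $S$ is the only set active at $\bar y$. By Proposition 1(c), it is then the active set at every point of $U$. Thus $H=H_S\ge H(\bar y)$ on $U$. □

## 3. An Alternating Minimization Approach

Starting from any $(x_0,y_0)$, Algorithm (18) of [4] reads
$$
x_{k+1}\in\mathrm{prox}_{\lambda\|\cdot\|_0}(y_k),\qquad y_{k+1}=x_{k+1}-\frac\lambda\gamma\nabla\phi(y_{k+1}). \tag{4}
$$
The first relation says that $x_{k+1}=P_{S_k}y_k$, where $S_k:=N(x_{k+1})$ is active at $y_k$. Ties may be broken arbitrarily. The second says that $y_{k+1}$ is the unique minimizer of the strongly convex function $F(x_{k+1},\cdot)$. We write $F_k=F(x_k,y_k)$.

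**Proposition 3.** *For all $k\ge0$ and $y\in\mathbb R^N$,*
$$
F_{k+1}+\mu\|y_{k+1}-y\|^2\le H_{S_k}(y)+\mu\|y_k-y\|^2. \tag{5}
$$

**Proof.** The function $F(x_{k+1},\cdot)$ is $2\mu$-strongly convex and is minimized at $y_{k+1}$. Hence the left side of (5) is at most $F(x_{k+1},y)$. By Proposition 1(a), this equals $H_{S_k}(y)+\mu\|P_{S_k}(y_k-y)\|^2$, which is at most the right side. □

## 4. Convergence Analysis

**Theorem 1.** *Let $\lambda,\gamma>0$ and let $(x_k,y_k)$ be generated by (4). Then $(F_k)$ is nonincreasing and convergent. Unless $\|y_k\|\to\infty$, the following also hold:*

1. *$(x_k,y_k)$ converges to a local minimizer $(\bar x,\bar y)$ of $F$, and $F_k\to F(\bar x,\bar y)$;*
2. *if $|\bar y_j|\ne\sqrt{2\lambda}$ for all $j\in N(\bar y)$, then $\bar y$ is a local minimizer of $H$.*

(The threshold $\sqrt{2\lambda}$ is misprinted as $\sqrt{2\beta}$ in [4], Theorem 6.)

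**Proof.** *Step 1: the values converge.* Taking $y=y_k$ in (5) gives
$$
F_{k+1}+\mu\|y_{k+1}-y_k\|^2\le H(y_k)\le F_k. \tag{6}
$$
Since $F$ is bounded below, $F_k$ decreases to a finite limit $\ell$.

*Step 2: $(y_k)$ converges.* If $\|y_k\|\not\to\infty$, then $(y_k)$ has a cluster point $\bar y$. By (6) and the continuity of $H$, we have $H(\bar y)\le\ell$. Let $U$ be the ball of Proposition 1(c). Whenever $y_k\in U$, the set $S_k$ is active at $\bar y$, so
$$
H_{S_k}(\bar y)=H(\bar y)\le\ell\le F_{k+1}.
$$
Taking $y=\bar y$ in (5) then gives
$$
\|y_{k+1}-\bar y\|\le\|y_k-\bar y\|.
$$
Once the sequence enters $U$, it therefore stays there and its distance to $\bar y$ is nonincreasing. As $\bar y$ is a cluster point, $y_k\to\bar y$.

*Step 3: the limit is a local minimizer.* Let $S$ be any set such that $S_k=S$ for infinitely many $k$. It is active at $\bar y$. Passing to the limit in (5) along these $k$ gives $\ell\le H_S(y)$ for every $y$. Since $H_S(\bar y)=H(\bar y)\le\ell$, the point $\bar y$ minimizes $H_S$, and $F(P_S\bar y,\bar y)=\ell$. Proposition 2 now gives both assertions of local minimality, with $\bar x=P_S\bar y$.

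*Step 4: $(x_k)$ converges.* For $k\ge1$, we have $x_k=y_k+\frac\lambda\gamma\nabla\phi(y_k)$, which converges. The limit is $\bar x$, because $x_{k+1}=P_Sy_k$ for infinitely many $k$. □

We next determine when escape to infinity occurs. The convex problem (13) of [4] is to minimize $G(x,y)$ subject to $N(x)\subset S$. Minimizing first in $x$ leaves $H_S(y)-\gamma|S|$, so that problem is solvable exactly when $H_S$ has a minimizer.

**Proposition 4.** *For any sequence generated by (4), the sets $S_k$ are eventually equal to one set $S$, and $(y_k)$ is bounded if and only if $H_S$ has a minimizer. This is always the case when $Q$ is bounded or polyhedral.*

**Proof.** By (6), $y_{k+1}-y_k\to0$. Since $\nabla\phi$ is Lipschitz, (4) gives $x_{k+1}-x_k\to0$. For $k\ge1$, the nonzero coordinates of $x_k$ have modulus at least $\theta$. Hence, as in [6], $S_k=S$ for all large $k$.

If $z$ minimizes $H_S$, then Proposition 1(a) gives $H_S(z)\le H_S(y_{k+1})\le F_{k+1}$ for these $k$. By (5), $\|y_k-z\|$ is eventually nonincreasing, so $(y_k)$ is bounded. The converse was shown in Step 3.

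Finally, put $Ay=\big(Ky,\sqrt{2\mu}\,(y-P_Sy)\big)$ and $Q'=Q\times\{0\}$, so that
$$
H_S(y)=\tfrac12\,\mathrm{dist}(Ay,Q')^2+\gamma|S|.
$$
If $Q$ is compact or polyhedral, then $\mathrm{ran}\,A-Q'$ is closed, being the sum of a subspace and a compact or polyhedral set. It therefore has an element $Az-q$ of least norm, with $q\in Q'$, and $z$ minimizes $H_S$. □

In particular, for $Q=\{r\}$, which is the case treated in [3], the algorithm converges from every starting point and for all $\lambda,\gamma>0$. For general $Q$, the exception in Theorem 1 cannot be removed, even if $KK^*=I$ and the inclusion $Ky\in Q$ has solutions.

**Example 1.** Let $N=d=2$, $K=I$ and $Q=\{(s,t):t\ge e^{-s}\}$. Let $\lambda,\gamma>0$ be arbitrary and put $\tau=\lambda/(\lambda+\gamma)$. Choose $a>\theta$ with $e^{-a}<\theta$, and start from $y_0=(a,0)$.

Suppose that $y_k=(s,t)$ with $s\ge a$ and $0\le t<\theta$. Then $x_{k+1}=(s,0)$. Its projection onto $Q$ is $p=(u,e^{-u})$, where $u=s+e^{-2u}$, so that $s<u<s+1$. Every point of the segment from $x_{k+1}$ to $p$ also projects onto $p$. The second relation in (4) is therefore solved by
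$$
y_{k+1}=x_{k+1}+\tau(p-x_{k+1})=\big(s+\tau e^{-2u},\ \tau e^{-u}\big).
$$
This point satisfies the conditions imposed on $y_k$, and its first coordinate exceeds $s$ by at least $\tau e^{-2s-2}$. If the first coordinates were bounded, these increments would be bounded away from zero, a contradiction. Hence $\|y_k\|\to\infty$.

Steps 1–3 do not depend on the differentiability of $\phi$, and so they also give the following extension.

**Theorem 2.** *In (1)–(3), let $\phi:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ be any proper, lower semicontinuous, convex function that is bounded below. Let $x_{k+1}\in\mathrm{prox}_{\lambda\|\cdot\|_0}(y_k)$ and $y_{k+1}=\operatorname{argmin}F(x_{k+1},\cdot)$, and suppose that $\|y_k\|\not\to\infty$. Then $(y_k)$ converges to a point $\bar y$, and every cluster point of $(x_k,y_k)$ is a local minimizer of $F$. If $|\bar y_j|\ne\theta$ for all $j$, then $(x_k)$ converges as well, and $\bar y$ is a local minimizer of $H$.*

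**Proof.** The values $F_k$ are finite for $k\ge1$. Propositions 1–3 and Steps 1–3 remain valid, since lower semicontinuity of $G$ and $H$ suffices wherever continuity was used. The cluster points of $(x_k)$ are the vectors $P_S\bar y$ with $S_k=S$ infinitely often, and Step 3 applies to each of them. If no $|\bar y_j|$ equals $\theta$, only one set is active at $\bar y$, so $(x_k)$ converges. □

Adding the indicator function of a nonempty closed convex set $C$ to $\frac12\|(I-P_Q)Ky\|^2$ gives the split feasibility model suggested at the end of [4].

Theorem 2 also applies to the model $\psi(Bv)+\mu\|x-Dv\|^2+\gamma\|x\|_0$, where $D^*D=I$ and $\psi$ is convex, differentiable and bounded below. Convergence of alternating minimization for this model is left open in ([8], Section 3). Put $y=Dv$, and let $\phi(y)=\psi(BD^*y)$ on $\mathrm{ran}\,D$ and $\phi=+\infty$ elsewhere. We obtain a partial answer: either $\|v_k\|\to\infty$, or $(v_k)$ converges and every cluster point of $(x_k,v_k)$ is a local minimizer.

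## 5. Conclusions

The convergence theorem of [4], with the necessary exclusion of escape to infinity, follows from three uses of inequality (5). At the current iterate it gives descent, at a cluster point it gives convergence, and at an arbitrary point it shows that the limit minimizes a convex piece of the objective. Neither the identity $KK^*=I$ nor a bound on $\lambda/\gamma$ is needed. When $Q$ is bounded or polyhedral, the conclusions hold from every starting point.
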